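# The Sample Cost of Identification in Predict-Then-Optimize Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPO+ surrogate identifies the mean cost under Gaussian noise, but identification does not say how much data it needs. We determine the worst-case decision regret of empirical SPO+ minimization up to a logarithmic factor. For feasible sets of dimension $k\ge3$, and in units of the noise width, it lies between $c_0n^{-1/k}$ and $C(\log^2n/n)^{1/k}$, with universal constants. Least squares attains $n^{-1/2}$ on all Gaussian instances in every dimension. SPO+ therefore suffers a curse of dimensionality in a correctly specified parametric model. The lower bound holds for every empirical minimizer. The upper bound holds for all compact convex feasible sets, all means and all symmetric log-concave noise laws, and it extends to contextual predictor classes. Slow rates also occur on fixed standard polytopes. For shortest paths on the $5\times5$ grid, the worst-case Gaussian rate lies between $n^{-1/15}$ and $(\log^2n/n)^{1/16}$.

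## 1 Introduction

In predict-then-optimize learning, a fitted cost vector is passed to a linear optimization problem. The SPO+ loss of Elmachtoub and Grigas (2022) is the standard convex surrogate for the resulting decision error. Xu et al. (2026) characterized when its population risk identifies the mean cost. Under central symmetry, identification is equivalent to *strict crossing*: each effective displacement of the cost must, with positive probability, make the current decision suboptimal. Every nondegenerate Gaussian law has this property. Their analysis leaves finite-sample recovery open.

A sample reveals a crossing only if the crossing is likely enough, and the decision that is best on average may almost never be best for a realized cost. We ask how many observations SPO+ needs when all the population assumptions hold.

The answer is exponential in the dimension $k$ of the feasible set. Let $\omega$ be the expected gain from optimizing against the noise alone. Under Gaussian costs, the sample mean has expected regret at most $\eta\omega$ after $\eta^{-2}$ observations. For small $\eta$, the corresponding worst-case sample size of SPO+ satisfies
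$$
(c_0/\eta)^k\ \le\ n\ \le\ (C/\eta)^k\log^2(1/\eta).
$$
Throughout, $c_0$ and $C$ denote positive universal constants whose values may change.

We prove the following.

- **The worst-case rate.** Theorem 5.1 shows that the exponent is $1/k$. No rule for choosing among empirical minimizers avoids the lower bound.
- **Slow rates on standard problems.** Theorem 6.1 gives a lower bound on each fixed polytope with a large pyramidal face. Proposition 4.1 gives an exponential obstruction for a whole class of convex losses under independent noise.
- **Uniform crossing and variance bounds.** Theorems 7.2 and 7.3 control the mean and the fluctuation of the excess loss. They involve no condition number, margin, vertex count or bound on the mean.
- **Contextual prediction.** Theorem 7.4 gives the same exponent for general predictor classes, with a dependence on their entropy that is sharp up to logarithms.

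## 2 Related work

**Consistency and calibration of SPO+.** Elmachtoub and Grigas (2022) proved Fisher consistency under central symmetry. Ho-Nguyen and Kılınç-Karzan (2022) showed that it can fail in other natural settings. Xu et al. (2026) derived local growth of the population risk from assumptions on boundary mass.

The closest finite-sample work is by Liu and Grigas (2021). For polytopes, they prove quadratic calibration and an $O(n^{-1/4})$ regret bound. They require the cost density to dominate a multiple of an isotropic Gaussian density with bounded signal-to-noise ratio. Their calibration constant decays exponentially in the dimension and depends on the aspect ratio of the polytope. Their Gaussian-mixture example shows that symmetry alone permits no uniform calibration. These results do not bound the regret of empirical minimizers from below. We show that exponential sample sizes are needed, and we find the rate when the instance constants are removed.

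**Integrated and two-stage learning.** Hu, Kallus and Mao (2022) and Elmachtoub et al. (2023) show that plug-in methods can outperform direct minimization of decision cost in well-specified models. In the first paper, both approaches have worst-case rate $n^{-1/2}$ up to logarithms, and they separate under a margin condition. Wan and Liu (2026) obtain the same worst-case order for a weighted regression surrogate. The separation below is exponential and is caused by the surrogate itself. Without covariates, direct minimization of empirical decision cost agrees with the sample-mean decision.

**Related mechanisms.** Failures of hindsight optimization are studied in online stochastic optimization (Mercier and Van Hentenryck, 2007). Exponentially small calibration constants appear in structured prediction (Osokin, Bach and Lacoste-Julien, 2017). Our upper bound borrows three techniques: variance bounds from log-concavity (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000), fast rates from exponential moments (van Erven et al., 2015), and compression of convex programs by Helly's theorem (Calafiore and Campi, 2005).

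## 3 Problem Setup and Finite-Sample Notions

Let $S\subset\mathbb R^d$ be compact and convex. Write $z^*(q)=\min_{w\in S}q^\top w$, and let $w^*(q)$ be a minimizer. All results hold for every measurable tie-breaking rule. Put $L=\operatorname{span}(S-S)$ and $k=\dim L$.

Losses and regrets are unchanged by translating $S$ and by projecting costs and reports onto $L$. We therefore assume $0\in S$ and identify $L$ with $\mathbb R^k$. Reports are then the quotient reports of Xu et al. (2026). Set
$$
K=-S,\qquad h(q)=\max_{v\in K}q^\top v=-z^*(q),\qquad v(q)=-w^*(q).
$$
The width $\|q\|_S=h(q)+h(-q)$ is a norm. We have $0\le h(q)\le\|q\|_S$ and
$$
-h(-y)\le h(q+y)-h(q)\le h(y).\tag{1}
$$

For a cost $c$ with mean $\mu$, the SPO+ loss and the decision regret of a report $\theta$ are
$$
\ell(\theta,c)=h(2\theta-c)-(2\theta-c)^\top v(c)\ge0,\qquad
\rho(\theta)=h(\mu)-\mu^\top v(\theta).
$$
Thus $\rho$ is the excess SPO risk. Given independent copies $c_1,\dots,c_n$ of $c$, let $\widehat R_n(\theta)=n^{-1}\sum_i\ell(\theta,c_i)$.

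**Assumption 3.1 (Symmetric log-concave noise).** The noise $\varepsilon=c-\mu$ has an even log-concave density on $L$.

The *noise width* is
$$
\omega=\mathbb E\,h(\varepsilon)=\tfrac12\mathbb E\|\varepsilon\|_S .
$$
It is invariant under linear changes of coordinates, and it is the natural unit for least squares. Indeed, optimality of $v(\mu+\bar\varepsilon)$ for the sample mean $\mu+\bar\varepsilon$ gives $\rho(\mu+\bar\varepsilon)\le h(\bar\varepsilon)-\bar\varepsilon^\top v(\mu)$. For Gaussian costs, it follows that
$$
\mathbb E\,\rho(\mu+\bar\varepsilon)\le\omega/\sqrt n .\tag{2}
$$

## 4 Strict Crossing Does Not Ensure Learning from Few Samples

The basic obstruction needs only one budget constraint. Call a finite loss $\ell'(\theta,c)$ *decision-focused* if
$$
\sup_{t>0}\ell'(tq,c)<\infty
$$
whenever $q$ and $c$ have the same unique optimal decision. SPO+ qualifies, since $\ell(tq,c)\le\|c\|_S$ in that case. So do the perturbed Fenchel–Young losses of Berthet et al. (2020).

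**Proposition 4.1 (An unobserved crossing).** Let $d$ be divisible by $4$, and let
$$
S=\Big\{w\in[0,1]^d:\sum_jw_j\le d/4\Big\},\qquad c\sim\mathcal N(\tfrac12\mathbf 1,I).
$$
Let $\ell'$ be decision-focused and convex in $\theta$. With probability at least $1-ne^{-d/150}$, every report can be replaced by one that has no larger empirical loss and has regret $d/8\ge0.3\,\omega$.

*Proof.* Each coordinate of $c$ is negative with probability greater than $0.308$. By Hoeffding's inequality, with the stated probability every $c_i$ has at least $d/4$ negative coordinates. Almost surely, its unique optimal decision is then $\mathbf 1_I$ for a set $I$ of size $d/4$. For $\gamma>0$, the cost $-\mathbf 1-\gamma\mathbf 1_I$ has the same unique decision.

A finite convex function that is bounded above on a ray is nonincreasing in that direction from every point. Letting $\gamma\downarrow0$ gives $\ell'(\theta-t\mathbf 1,c_i)\le\ell'(\theta,c_i)$ for all $i$, $\theta$ and $t\ge0$. For large $t$, the report $\theta-t\mathbf 1$ spends the whole budget at mean cost $d/8$, while the optimal mean cost is $0$. Finally, $\omega\le d/\sqrt{2\pi}$. ∎

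Strict crossing holds in this example, but the relevant crossing is exponentially rare. The proposition still allows a good rule for selecting among minimizers. The next theorem excludes such a rule for SPO+ in general.

## 5 The Worst-Case Rate of Empirical SPO+ Minimization

**Theorem 5.1 (The rate exponent is $1/k$).** There are universal constants $c_0,C,n_0$ with the following properties.

1. Let $k\ge2$ and $n\ge3$, and suppose Assumption 3.1 holds. Every measurable $\hat\theta$ with $\widehat R_n(\hat\theta)\le\inf\widehat R_n+\omega/n$ satisfies
$$
\mathbb E\,\rho(\hat\theta)\le C\omega\Big(\frac{\log^2n}{n}\Big)^{1/k}.
$$
2. For every $k\ge3$ and $N\ge n_0$, there are a $k$-dimensional polytope and a nondegenerate Gaussian cost law such that, for each $n_0\le n\le N$, the empirical risk attains its minimum and
$$
\Pr\Big\{\text{every minimizer $\hat\theta$ of $\widehat R_n$ has }\rho(\hat\theta)\ge c_0\,\omega N^{-1/k}\Big\}\ge\frac1{25}.
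$$

Taking $N=n$ gives the worst-case rate. Taking $N=2^k$ gives a single instance on which expected regret remains a constant fraction of $\omega$ for exponentially many observations. On that instance, (2) holds and $\mu$ is the unique population minimizer. A linear change of coordinates makes the covariance the identity. Since $\rho(\theta)\le\|\theta-\mu\|_S$, the lower bound also applies to report recovery.

*Proof idea.* For the upper bound, regret $r\le\omega$ forces excess surrogate risk at least $\omega(r/24\omega)^k$. Log-concavity limits the amount by which sampling noise can lower the empirical risk to order $k\omega/n$, up to logarithms. Comparing the two gives the exponent.

For the lower bound, take the Minkowski sum of a pyramid and a segment. The apex is optimal in expectation by a margin $r$, but it is optimal in hindsight with probability at most $(Cr/\omega)^{k-1}$. The segment makes the fitted value of the apex depend on a difference of three median-type estimates. Their sampling error outweighs the few observations of the apex. Appendices B and C give the proofs.

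**Remark 5.2 (Earlier and new ingredients).** Uniqueness of the population minimizer on these instances is known, as is the crossing-gap formula for excess risk (Elmachtoub and Grigas, 2022; Liu and Grigas, 2021; Xu et al., 2026). The new ingredients are the lower-bound construction and the uniform bounds of Section 7.

## 6 Geometry of Slow Rates

The polytope in Theorem 5.1 depends on $N$. A similar obstruction arises when the feasible set is fixed and only the Gaussian law varies. A polytope is a *pyramid* if all its vertices but one lie in a proper affine subspace of its affine hull. We count $S$ among its own faces.

**Theorem 6.1 (Pyramidal faces force slow rates).** Suppose the polytope $S$ has a face that is a pyramid of dimension $j+1\ge4$. There is $c_S>0$ such that, for every sufficiently large $n$, some nondegenerate Gaussian cost law satisfies
$$
\Pr\Big\{\text{every minimizer $\hat\theta$ of $\widehat R_n$ has }\rho(\hat\theta)\ge c_S\,\omega n^{-1/j}\Big\}\ge c_S .
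$$

*Proof idea.* Make the apex slightly suboptimal, and let it win in hindsight with probability of order $1/n$. A single such observation can force every minimizer to select it. Appendix C gives the proof.

**Example 6.2 (Standard feasible sets).**

- Consider monotone paths between opposite corners of an $m\times m$ grid. Their polytope has dimension $(m-1)^2$. It is a pyramid, because exactly one path visits a given third corner. For the $5\times5$ benchmark of Elmachtoub and Grigas (2022), the worst-case Gaussian value of $\mathbb E\rho/\omega$ lies between constant multiples of $n^{-1/15}$ and $(\log^2n/n)^{1/16}$.
- Choosing one of $m\ge5$ actions gives a simplex, with lower bound $n^{-1/(m-2)}$.
- A long-only, fully invested portfolio of $48$ assets with position cap $0.10$ has a simplex face of dimension $38$, obtained by fixing nine weights at the cap. The lower bound is $n^{-1/37}$.

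## 7 Uniform Crossing and Variance Control

Fix a report $\theta$ and put $\Delta=\theta-\mu$. The crossing gap of Xu et al. (2026) is
$$
G_\Delta(c)=h(c+2\Delta)-(c+2\Delta)^\top v(c).
$$
It can be discontinuous in $c$. We work with a first and a second difference of $h$, both of which are Lipschitz:
$$
\begin{aligned}
J_\theta(\varepsilon)&=h(\mu+\varepsilon+2\Delta)-h(\mu+\varepsilon),\\
s_\theta(\varepsilon)&=h(\mu+\varepsilon+2\Delta)-2h(\mu+\varepsilon+\Delta)+h(\mu+\varepsilon)\ \ge0 .
\end{aligned}
$$

**Lemma 7.1 (Finite differences).** With $c=\mu+\varepsilon$:

(a) $\rho(\theta)\le s_\theta(0)\le\|\Delta\|_S$ and $s_\theta(\varepsilon)\le G_\Delta(c)$.

(b) $\ell(\theta,c)-\ell(\mu,c)=J_\theta(-\varepsilon)-J_\theta(\varepsilon)+G_\Delta(c)$.

(c) In the norm $\|\cdot\|_S$, the function $J_\theta$ is $1$-Lipschitz in $\varepsilon$ and $s_\theta$ is $2$-Lipschitz in $\varepsilon$. Both $s_\theta(\varepsilon)$ and $\ell(\theta,c)$ are $2$-Lipschitz in $\theta$.

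(d) $\ell(\mu,c)\le2\|\varepsilon\|_S$ and $\ell(\theta,c)\ge\rho(\theta)-\|\varepsilon\|_S$.

**Theorem 7.2 (Uniform crossing modulus).** Let $k\ge2$ and suppose Assumption 3.1 holds. Define
$$
\psi(x)=\omega\Big(\frac{\min\{x,\omega\}}{24\,\omega}\Big)^k .
$$
Then, for every $\theta$,
$$
\mathbb E[\ell(\theta,c)-\ell(\mu,c)]\ \ge\ \mathbb E\,s_\theta(\varepsilon)\ \ge\ \psi(s_\theta(0))\ \ge\ \psi(\rho(\theta)).
$$
The statement remains true if $\omega$ is replaced by any larger number.

*Proof idea.* A second difference of size $r$ persists on a tube of radius proportional to $r$ in the direction $\Delta$. The tube has $k-1$ transverse dimensions, so its mass times the gap is of order $r^k$.

**Theorem 7.3 (Crossing controls variance).** If $\varepsilon$ has a log-concave density and $\|\varepsilon\|_S\le T$ almost surely, then for every $\theta$,
$$
\operatorname{Var}J_\theta(\varepsilon)\le CT\,\mathbb E\min\{s_\theta(\varepsilon),5T\}.
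$$

*Proof idea.* The function $t\mapsto\mathbb E\exp\{-h(\mu+\varepsilon+t\Delta)/T\}$ is log-concave. Comparing its values at $0$, $1$ and $2$ gives the bound. Appendix A proves these three results.

**Contextual prediction.** Let $(X_i,c_i)$ be independent copies of $(X,c)$. Write $\mu(x)=\mathbb E[c\mid X=x]$, and let $\rho_x$ be the regret for the mean $\mu(x)$.

**Theorem 7.4 (Contextual rate).** Let $k\ge2$. Suppose that almost every conditional law satisfies Assumption 3.1 and has noise width at most $\omega$. Let $\mathcal F$ be a class of measurable predictors that is covered by $\mathcal M$ measurable predictors to accuracy $\omega/n$ in the metric $\sup_x\|f(x)-g(x)\|_S$.

For $0<\delta\le1/2$, with probability at least $1-\delta$, every $f\in\mathcal F$ whose empirical SPO+ risk exceeds that of $\mu(\cdot)$ by at most $\omega/n$ satisfies
$$
\mathbb E_X\min\{\rho_X(f(X)),\omega\}\le C\omega\Big(\frac{\log(2n/\delta)\log(2\mathcal M/\delta)}{n}\Big)^{1/k}.
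$$

Conversely, let $k\ge3$, $m\ge1$ and $n\ge2n_0m$. There is a conditionally Gaussian instance with $\mu\in\mathcal F$ and $\log\mathcal M\le Cmk\log n$ on which the left side has expectation at least $c_0\omega(m/n)^{1/k}$ for every empirical minimizer.

## 8 Discussion, limitations, and conclusion

SPO+ can be consistent, identify the mean, and still need exponentially more data than least squares. It learns from crossings, and a decision error of size $r$ may leave a population signal of order only $r^k$.

The squared-report penalty used in the experiments of Xu et al. (2026) restores a parametric rate. Adding $\lambda\|\theta-c\|_2^2$ to the loss makes the empirical objective $2\lambda$-strongly convex. Under symmetry, it has a subgradient at $\mu$ that is an average of independent centered vectors. Hence its minimizer satisfies
$$
\mathbb E\|\hat\theta-\mu\|_2\le\frac{\operatorname{diam}(S)/\lambda+(\mathbb E\|\varepsilon\|_2^2)^{1/2}}{\sqrt n}.
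$$
The penalized loss is not decision-focused in the sense of Section 4.

A factor $(\log n)^{2/k}$ remains between our main bounds. The hard laws in Theorems 5.1 and 6.1 depend on the sample horizon, so the results are compatible with faster asymptotic rates on a fixed instance. They also do not contradict the bounds of Liu and Grigas (2021), whose constants deteriorate along our instances. All results concern correctly specified models and do not address the advantages of SPO+ under misspecification.

## A Proofs for Crossing and Variance

We use Prékopa's theorem: marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, among parallel hyperplane sections of a symmetric convex body, the central one has the largest volume.

**Proof of Lemma 7.1.** (a) We have $h(2\theta-\mu)\ge(2\theta-\mu)^\top v(\theta)=2h(\theta)-\mu^\top v(\theta)$, which gives $s_\theta(0)\ge\rho(\theta)$. By (1), $s_\theta(0)\le h(\Delta)+h(-\Delta)$. Also,
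$$
G_\Delta(c)-s_\theta(\varepsilon)=2[h(c+\Delta)-(c+\Delta)^\top v(c)]\ge0 .
$$

(b) The left side equals $J_\theta(-\varepsilon)-2\Delta^\top v(c)$, and $G_\Delta(c)=J_\theta(\varepsilon)-2\Delta^\top v(c)$.

(c) Apply (1) to each occurrence of $h$, and use $-y^\top v(c)\le h(-y)$.

(d) The first bound follows from (c) and $\ell(c,c)=0$. For the second,
$$
\ell(\theta,c)\ge(2\theta-c)^\top(v(\theta)-v(c))\ge c^\top(v(c)-v(\theta))\ge c^\top(v(\mu)-v(\theta))\ge\rho(\theta)-\|\varepsilon\|_S .\qquad∎
$$

**Proof of Theorem 7.2.** The first and last inequalities follow from Lemma 7.1 and symmetry. For the middle one, we use $\omega$ only through $\mathbb E\|\varepsilon\|_S\le2\omega$. Put $r=\min\{s_\theta(0),\omega\}$. We may assume $r>0$, so $\Delta\ne0$.

*Reduction to a cylinder.* The noise density restricted to $\{\|\cdot\|_S\le4\omega\}$ has mass at least $1/2$. Its superlevel sets are symmetric and convex, so it is a mixture of uniform measures on symmetric convex bodies $B\subset\{\|\cdot\|_S\le4\omega\}$. Since $\frac12\,16^{-k}\ge24^{-k}$, it suffices to prove
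$$
\frac1{\operatorname{vol}B}\int_Bs_\theta\ \ge\ \omega\Big(\frac r{16\omega}\Big)^k\tag{3}
$$
for every such $B$.

Write $\Delta=\beta u$ with $\beta>0$ and $u\in\partial(B/2)$. Let $H$ be the linear hyperplane parallel to a supporting hyperplane of $B/2$ at $u$. Put $Y=(B/2)\cap H$ and $Z=Y+[-u,u]$. Then $Z\subset B$. The body $B/2$ lies in the slab $H+[-u,u]$, and $Y$ is its largest section parallel to $H$. Hence $\operatorname{vol}Z\ge2^{-k}\operatorname{vol}B$.

*Averaging along the axis.* For $y\in Y$, let $\nu_y$ be the second-derivative measure of the convex function $g_y(t)=h(\theta+y+tu)$. With $\Lambda_b(t)=(b-|t|)_+$,
$$
\int\Lambda_b(t-\tau)\,\nu_y(dt)=g_y(\tau+b)-2g_y(\tau)+g_y(\tau-b).
$$
For $b=\beta$, the right side is $s_\theta(y+\tau u)$. Now set $b=\max\{\beta,1\}$. We claim that
$$
\frac12\int_{-1}^1\Lambda_\beta(t-\tau)\,d\tau\ \ge\ \frac{\beta^2}{4b^2}\Lambda_b(t).\tag{4}
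$$
There are three cases in which the right side can be positive.

- If $\beta\le1$ and $|t|\le1$, the window $[t-1,t+1]$ contains $[0,\beta]$ or $[-\beta,0]$. The left side is then at least $\beta^2/4$.
- If $\beta\ge1$ and $|t|\ge1/2$, the window contains a unit interval on which $\Lambda_\beta\ge\Lambda_\beta(t)$.
- If $\beta\ge1$ and $|t|\le1/2$, it contains $[-1/2,1/2]$, where $\Lambda_\beta\ge\beta/2\ge\Lambda_\beta(t)/2$.

This proves (4).

*Moving off the axis.* Put $r'=br/\beta$. Since $\Lambda_b\ge(b/\beta)\Lambda_\beta$, we have $\int\Lambda_b\,d\nu_0\ge r'$. Moreover $r'\le2\omega$. This is immediate if $\beta\ge1$, and otherwise follows from $r\le\|\Delta\|_S\le2\omega\beta$.

Let $\gamma=r'/(8\omega)\le1$. Each $y\in\gamma Y$ has $\|y\|_S\le r'/4$, so (1) gives
$$
\int\Lambda_b\,d\nu_y\ge r'-2\|y\|_S\ge r'/2 .
$$
The set $\gamma Y$ is a fraction $\gamma^{k-1}$ of $Y$. By (4), the left side of (3) is at least
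$$
2^{-k}\gamma^{k-1}\frac{\beta^2}{4b^2}\cdot\frac{r'}2=\omega\Big(\frac r{16\omega}\Big)^k\Big(\frac b\beta\Big)^{k-2}.
$$
Since $k\ge2$, this proves (3). ∎

**Proof of Theorem 7.3.** Drop the subscript $\theta$. By Lemma 7.1(c), $\operatorname{Var}J\le T^2$, and $s$ varies by at most $4T$ on the ball $\{\|\cdot\|_S\le T\}$. If $s$ exceeds $5T$ somewhere on the ball, then $s\ge T$ throughout it, and the claim follows. Assume therefore that $s\le5T$ on the ball.

Put $f_t(\varepsilon)=h(\mu+\varepsilon+t\Delta)$, which is jointly convex in $(t,\varepsilon)$. Prékopa's theorem gives
$$
\mathbb Ee^{-f_0/T}\ \mathbb Ee^{-f_2/T}\le(\mathbb Ee^{-f_1/T})^2 .
$$
Let $\bar f=(f_0+f_2)/2$, and let $Q$ be the probability measure with density proportional to $e^{-\bar f/T}$ relative to the noise law $P$. Since $|\bar f(\varepsilon)-\bar f(0)|\le T$, we have $e^{-2}\le dQ/dP\le e^2$. Substituting $f_0=\bar f-J/2$, $f_2=\bar f+J/2$ and $f_1=\bar f-s/2$ yields
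$$
\mathbb E_Qe^{J/2T}\ \mathbb E_Qe^{-J/2T}\le(\mathbb E_Qe^{s/2T})^2\le\mathbb E_Qe^{s/T}\le1+e^5\,\mathbb E_Qs/T .
$$
If $J'$ is an independent copy of $J$ under $Q$, the left side equals
$$
\mathbb E_Q\cosh\frac{J-J'}{2T}\ \ge\ 1+\frac{\operatorname{Var}_QJ}{4T^2}.
$$
Therefore $\operatorname{Var}_PJ\le e^2\operatorname{Var}_QJ\le4e^7T\,\mathbb E_Qs\le4e^9T\,\mathbb E_Ps$. ∎

## B Proofs of the Upper Bounds

**Truncation.** Borell's lemma (Borell, 1974) implies that a log-concave vector with $\mathbb E\|\varepsilon\|_S\le2\omega$ satisfies
$$
\Pr\{\|\varepsilon\|_S>8\omega t\}\le3^{-t/2}\qquad(t\ge1).\tag{5}
$$
Set $T=16\,\omega\log(2n/\delta)$. Whenever $\|\varepsilon_i\|_S>T$, replace $\varepsilon_i$ by a fresh draw from its conditional law given $X_i$ and $\|\varepsilon\|_S\le T$. With probability at least $1-\delta/2$, no observation changes.

The modified observations are independent and have the same covariate law and conditional mean as before. Their conditional noise laws satisfy Assumption 3.1, have width at most $\omega$, and are supported in $\{\|\cdot\|_S\le T\}$.

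**Lemma B.1 (Exponential moment).** There is a universal $\lambda_0>0$ such that, for truncated noise, $\lambda=\lambda_0/T$ and every $\theta$,
$$
\mathbb E\exp\{-\lambda[\ell(\theta,c)-\ell(\mu,c)]\}\le1-\tfrac\lambda2\,\psi(s_\theta(0)).
$$

*Proof.* By Lemma 7.1, the loss difference is at least
$$
U=J_\theta(-\varepsilon)-J_\theta(\varepsilon)+\min\{s_\theta(\varepsilon),5T\},
$$
and $|U|\le7T$. By symmetry, $\mathbb EU=\mathbb E\min\{s_\theta,5T\}$. Either $s_\theta\le5T$ or $s_\theta\ge T$ throughout the support. Thus Theorem 7.2 gives
$$
\mathbb EU\ge\min\{\mathbb Es_\theta,T\}\ge\psi(s_\theta(0)).
$$
Theorem 7.3 gives $\mathbb EU^2\le8\operatorname{Var}J_\theta+10T\,\mathbb EU\le CT\,\mathbb EU$. Apply $e^{-x}\le1-x+x^2$ for $|x|\le1$, with $\lambda_0=\min\{1/7,1/(2C)\}$. ∎

**Proof of the upper bound in Theorem 7.4.** Work with the truncated sample. For a predictor $g$, put $\Psi(g)=\mathbb E_X\psi(s_{g(X)}(0))$, where $s$ is formed with the mean $\mu(X)$. By Lemma B.1, Markov's inequality and a union bound, with probability at least $1-\delta/2$ every member $g$ of the cover satisfies
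$$
\sum_i[\ell(g(X_i),c_i)-\ell(\mu(X_i),c_i)]\ge\frac n2\Psi(g)-\frac{\log(2\mathcal M/\delta)}\lambda .
$$
If $f$ is as in the theorem and $g$ is within $\omega/n$ of it, the left side is at most $3\omega$. Since $\psi$ is $1$-Lipschitz,
$$
\Psi(f)\le\Psi(g)+2\omega/n\le CT\log(2\mathcal M/\delta)/n .
$$
Lemma 7.1(a) and Jensen's inequality bound the capped regret by $24\omega(\Psi(f)/\omega)^{1/k}$. ∎

Theorem 5.1 allows unbounded reports, so it needs one more lemma. From now on there are no covariates, $n\ge3$ and $\delta=1/n$. Thus $T\le C\omega\log n$. Write $D_i(\theta)=\ell(\theta,c_i)-\ell(\mu,c_i)$ and $D=\sum_iD_i$.

**Lemma B.2 (Empirical gain).** For the truncated sample, $\inf_\theta D(\theta)\ge-CkT\log n$ with probability at least $1-1/n$.

*Proof.* By Lemma 7.1(d), $D_i\ge-2T$. Suppose $D(\theta)\le-t\le0$. Then each $D_i(\theta)$ lies in $[-2T,2(n-1)T]$. Round it up to a multiple $\tau_i$ of $T/n$. There are at most $2n^2+1$ possible values for each $\tau_i$.

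Let $\theta'$ be the point of least Euclidean norm in $\bigcap_i\{D_i\le\tau_i\}$. Apply Helly's theorem to these convex sets and the open ball of radius $\|\theta'\|_2$ about the origin. It shows that $\theta'$ is also the least-norm point of $\bigcap_{i\in I}\{D_i\le\tau_i\}$ for some $I$ with $|I|\le k$. Moreover,
$$
\sum_{i\notin I}D_i(\theta')\le-t+T+2kT .
$$
For fixed $I$ and $(\tau_i)_{i\in I}$, this least-norm point, when it exists, depends only on $(c_i)_{i\in I}$. By Lemma B.1 and Markov's inequality, the last display has probability at most $e^{-\lambda(t-3kT)}$. There are at most $(4n^3)^k$ choices of $I$ and $(\tau_i)_{i\in I}$. Take $t=CkT\log n$. ∎

**Proof of Theorem 5.1, part 1.** Put $r=C_1\omega(\log^2n/n)^{1/k}$, with $C_1$ a large universal constant. Lemma 7.1(d) gives the deterministic bound
$$
\rho(\hat\theta)\le V:=\frac3n\sum_i\|\varepsilon_i\|_S+\frac\omega n ,
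$$
and $\mathbb EV^2\le C\omega^2$ by (5). This settles the case $r\ge\omega$. For $r<\omega$, we show that $\Pr\{\rho(\hat\theta)>r\}\le4/n$. Cauchy–Schwarz then gives $\mathbb E\rho(\hat\theta)\le r+C\omega/\sqrt n$, as required.

*Near reports.* The ball $\{\|\theta-\mu\|_S\le4T\}$ has an $\omega/n$-cover of size at most $(1+8Tn/\omega)^k\le e^{Ck\log n}$. Apply Theorem 7.4 and note that $(Ck)^{1/k}$ is bounded. Outside an event of probability $1/n$, if $\hat\theta$ lies in this ball then $\rho(\hat\theta)\le r$.

*Far reports.* Pass to the truncated sample and to the event of Lemma B.2, at a further cost of $2/n$ in probability. The linear terms of $D$ cancel in a second difference, and $D(\mu)=0$. Therefore
$$
\sum_is_{\hat\theta}(-\varepsilon_i)=D(\hat\theta)-2D\Big(\frac{\mu+\hat\theta}2\Big)\le\omega-\inf D\le Ck\omega\log^2n .\tag{6}
$$
We show that, with probability at least $1-1/n$, every $\theta$ with $\|\Delta\|_S\ge4T$ and $\rho(\theta)>r$ violates this bound.

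For such a $\theta$, the function
$$
g(t)=h(\mu+t\Delta)-(\mu+t\Delta)^\top v(\theta)
$$
is convex and nonnegative, with $g(0)=\rho(\theta)$ and $g(1)=0$. For $0\le\tau\le1/2$, it follows that
$$
s_\theta(-\tau\Delta)=g(2-\tau)-2g(1-\tau)+g(-\tau)\ge-2\tau\rho(\theta)+(1+\tau)\rho(\theta)\ge r/2 .
$$
Put $u=\Delta/\|\Delta\|_S$. The segment $[0,2Tu]$ is contained in $[0,\Delta/2]$. By Lemma 7.1(c),
$$
s_\theta(-\varepsilon)\ge r/4\quad\text{whenever $\varepsilon$ is within $r/8$ of $[0,2Tu]$.}\tag{7}
$$
All distances here are in $\|\cdot\|_S$.

Take an $r/(32T)$-net of the unit sphere. Since $r\ge\omega/\sqrt n$, it can be chosen of size at most $e^{Ck\log n}$. For $u'$ in the net, let $E_{u'}$ be the set of points within $r/16$ of $[0,2Tu']$. For each unit $u$, one of these sets is contained in the region described in (7).

The image of $\varepsilon$ in $\mathbb R^k/\mathbb Ru'$ has an even log-concave density, which is nonincreasing along rays. Its quotient norm is at most $4\omega$ with probability at least $1/2$. Scaling in dimension $k-1$ gives
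$$
\Pr\{\operatorname{dist}(\varepsilon,\mathbb Ru')\le r/16\}\ge\tfrac12(r/64\omega)^{k-1}.
$$
Since $\|\varepsilon\|_S\le T$, this event implies $\varepsilon\in E_{u'}\cup(-E_{u'})$. By symmetry,
$$
\Pr\{\varepsilon\in E_{u'}\}\ge p:=\tfrac14(r/64\omega)^{k-1},\qquad np\ge\tfrac14(C_1/64)^k\log^2n .
$$
By Chernoff's bound, a given $E_{u'}$ contains fewer than $np/2$ observations with probability at most $e^{-np/8}$. For large $C_1$, the union of these events over the net has probability at most $1/n$. Outside this union, (7) yields
$$
\sum_is_\theta(-\varepsilon_i)\ge\frac{npr}8=2(C_1/64)^k\,\omega\log^2n .
$$
For a large universal $C_1$, this exceeds the right side of (6) for all $k\ge2$. ∎

## C Proofs of the Lower Bounds

If $S$ is a polytope, $\widehat R_n$ is a nonnegative polyhedral convex function and attains its minimum. Its subgradients at $\theta$ are the vectors $2g/n$, where
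$$
g=\sum_i(v_i-v(c_i)),\qquad v_i\in\partial h(2\theta-c_i).\tag{8}
$$

**Proof of Theorem 5.1, part 2.**

*The instance.* Let $\kappa\in(0,1)$ be a small universal constant, and take $n_0\ge64$. Set
$$
r=\frac{\kappa k}{2e}N^{-1/k},\qquad A=\frac{r\sqrt N}\kappa\ge1,\qquad a=A(e_k-e_1-e_2).
$$
Write points as $q=(y,z)\in\mathbb R^{k-1}\times\mathbb R$. Let $S=-K$, where
$$
K=\operatorname{conv}\big(([-1,1]^{k-1}\times\{0\})\cup\{a\}\big)+[-e_k,e_k].
$$
Then $h(q)=\max\{\|y\|_1,a^\top q\}+|z|$. Define $c=(y,z)$ by
$$
y\sim\mathcal N(0,I_{k-1}),\qquad z=y_1+y_2+t/A,\qquad t=r(1+\xi/k),
$$
where $\xi$ is an independent standard normal variable. This is a nondegenerate Gaussian law with $a^\top c=t$ and $\mu=(0,r/A)$. Since $r\le k$ and $A\ge1$,
$$
k/2\le\mathbb E\|y\|_1\le\omega\le\mathbb E\|y\|_1+\mathbb E|y_1+y_2|+2\,\mathbb E|t-r|\le2k .
$$

*The apex is rarely observed.* Let $p=\Pr\{\|y\|_1<t\}$. The density of $y$ is at most $2^{-(k-1)}$, and the $\ell_1$ ball of radius $t$ has volume $(2t)^{k-1}/(k-1)!$. Also $\mathbb E(1+\xi/k)_+^{k-1}\le\sqrt e<2$. Hence
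$$
rp\le\frac{2k\,r^k}{k!}\le\Big(\frac{2er}k\Big)^k=\frac{\kappa^k}N\le\frac{\kappa^2}N .
$$
Let $M$ be the number of observations with $\|y_i\|_1<t_i$. For $n\le N$, we obtain $\mathbb E[AM]\le\kappa\sqrt n$.

*A sign event.* Put
$$
Z_j=\sum_i\operatorname{sign}y_{ij}\ \ (j=1,2),\qquad
Z_3=\sum_i\operatorname{sign}z_i,\qquad
Z_+=\sum_i\operatorname{sign}(y_{i1}+y_{i2}).
$$
The density of $y_1+y_2$ is at most $1/2$. Thus $z$ and $y_1+y_2$ have different signs with probability at most $\mathbb E|t|/(2A)\le\kappa/\sqrt N$. It follows that $\mathbb E|Z_3-Z_+|\le2\kappa\sqrt n$, and
$$
\Pr\{AM+|Z_3-Z_+|>\sqrt{\kappa n}\}\le3\sqrt\kappa .
$$

The law of $(Z_1,Z_2,-Z_+)/\sqrt n$ depends only on $n$. It converges to a nondegenerate centered Gaussian law with correlations $0,-\frac12,-\frac12$. The positive orthant has limiting probability
$$
\frac18+\frac{2\arcsin(-1/2)}{4\pi}=\frac1{24}.
$$
Consider the event
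$$
\mathcal E=\{Z_1>AM,\ \ Z_2>AM,\ \ Z_3<-AM\}.
$$
Its probability is at least $\Pr\{\min(Z_1,Z_2,-Z_+)>\sqrt{\kappa n}\}-3\sqrt\kappa$. Choosing first $\kappa$ and then $n_0$ makes this at least $1/25$ for all $n_0\le n\le N$.

*Every minimizer misses the apex on $\mathcal E$.* Almost surely the sample has no ties. Then $v(c_i)$ equals $a+\operatorname{sign}(z_i)e_k$ for the $M$ apex observations and $(\operatorname{sign}y_i,\operatorname{sign}z_i)$ for the others. In (8), write
$$
v_i=(1-\pi_i)(b_i,0)+\pi_ia+\zeta_ie_k,
$$
where $\pi_i\in[0,1]$, $b_{ij}\in\partial|\cdot|(2\theta_j-y_{ij})$ and $\zeta_i\in\partial|\cdot|(2\theta_k-z_i)$. Put $\Pi=\sum_i\pi_i$.

If $\theta_k\ge0$, monotonicity of the subdifferential gives $\zeta_i\ge-\operatorname{sign}z_i$. On $\mathcal E$,
$$
g_k=A\Pi+\sum_i\zeta_i-AM-Z_3\ge-2Z_3-AM>0 .
$$
If $j\in\{1,2\}$ and $\theta_j\le0$, then $b_{ij}\le-\operatorname{sign}y_{ij}$ and $(1-\pi_i)b_{ij}\le b_{ij}+\pi_i$. Since $A\ge1$, on $\mathcal E$,
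$$
g_j\le(-Z_j+\Pi-A\Pi)-(Z_j-M-AM)\le-2Z_j+2AM<0 .
$$
These inequalities hold for every subgradient. Every minimizer therefore has $\hat\theta_k<0$, $\hat\theta_1>0$ and $\hat\theta_2>0$. The same conclusion holds for minimizers over the cube $[-1,1]^k$.

Hence $a^\top\hat\theta<0$, so every optimal $v$ for $\hat\theta$ has the form $(b,\zeta)$ with $b\in[-1,1]^{k-1}$ and $|\zeta|\le1$. Such a point has $\mu^\top v\le r/A$, whereas $h(\mu)=r+r/A$. Thus
$$
\rho(\hat\theta)\ge r\ge\frac\kappa{4e}\,\omega N^{-1/k}.\qquad∎
$$

**Proof of the lower bound in Theorem 7.4.** Let $X$ be uniform on $m$ points. At each point use the preceding instance with $N=\lceil2n/m\rceil$. Let $\mathcal F$ consist of all maps into $[-1,1]^k$. It contains $\mu$, because $r/A\le1$. The cube has $\|\cdot\|_S$-radius at most $2(k+3A)\le C\omega\sqrt n$, so $\log\mathcal M\le Cmk\log n$.

Empirical minimization separates across contexts. By Chebyshev's inequality, a given context receives between $n_0$ and $N$ observations with probability at least $1/2$. Conditional on such a count, its regret is at least $r$ with probability at least $1/25$. Since $r\le\omega$, the expected capped regret is at least $r/50\ge c_0\omega(m/n)^{1/k}$. ∎

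**Proof of Theorem 6.1.** In this proof, constants may depend on $S$.

*The instance.* First suppose that $K$ itself is the pyramid. After an affine change of coordinates,
$$
K=\operatorname{conv}\big((B\times\{0\})\cup\{e_{j+1}\}\big),\qquad h(y,t)=\max\{h_B(y),t\},
$$
where $B\subset\mathbb R^j$ is a polytope with the origin in its interior and $h_B$ is its support function. Put $r=n^{-1/j}$. Let $y\sim\mathcal N(0,I_j)$ and $t\sim\mathcal N(-r,r^2)$ be independent. Then $\omega\le C$, and the apex has regret $r$.

Consider the events
$$
E_1=\{t+h_B(-y)<r\},\qquad E_2=\{h_B(y)<t,\ t\ge r\},\qquad E_3=\{h_B(y)<t\}.
$$
Since $h_B(y)$ is comparable to $\|y\|_2$, each has probability at most $C/n$, and $\Pr(E_2)\ge c_0/n$. The events $E_1$ and $E_2$ are disjoint. With probability bounded away from zero, the sample therefore has no point in $E_1$ and exactly one in $E_2$. Call this event $\mathcal E$. The number $M$ of observations in $E_3$ has bounded expectation.

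At a minimizer $(\hat y,\hat t)$, equation (8) with $g=0$ supplies apex weights $\pi_i\in[0,1]$ and vectors $b_i\in\partial h_B(2\hat y-y_i)$ such that
$$
\sum_i\pi_i=M,\qquad\sum_i(1-\pi_i)b_i=\sum_{i:\,c_i\notin E_3}\nabla h_B(y_i).\tag{9}
$$
In particular, $\|\sum_i(b_i-\nabla h_B(y_i))\|_2\le CM$.

*The base coordinates are accurate.* Define the nonnegative convex function
$$
\Gamma_n(u)=\sum_i\Big[h_B\Big(\frac u{\sqrt n}-y_i\Big)-h_B(-y_i)-\frac{u^\top\nabla h_B(-y_i)}{\sqrt n}\Big].
$$
It vanishes at $0$. At $\hat u=2\sqrt n\,\hat y$, it has a subgradient of norm at most
$$
V_n=n^{-1/2}\Big(\Big\|\sum_i[\nabla h_B(y_i)-\nabla h_B(-y_i)]\Big\|_2+CM\Big),
$$
and $\mathbb EV_n\le C$. By convexity, $\Gamma_n(u)\le V_n\|u\|_2$ on the segment $[0,\hat u]$.

Let $H$ be the Hessian at $0$ of the smooth function $q\mapsto\mathbb Eh_B(q-y)$. For $u\ne0$,
$$
u^\top Hu=\mathbb E[(u^\top y)\,u^\top\nabla h_B(y)]>0,
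$$
because the slope of $h_B$ along each line parallel to $u$ is nondecreasing and nonconstant.

For fixed $u$, the summands of $\Gamma_n(u)$ lie in $[0,C\|u\|_2/\sqrt n]$, and $\mathbb E\Gamma_n(u)\to u^\top Hu/2$. The variance therefore tends to zero. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). Comparing the two estimates of $\Gamma_n$ on a sphere of radius $R$ gives
$$
\limsup_n\Pr\{\text{some minimizer has }\|\hat u\|_2>R\}\le C/R .
$$
Since $j\ge3$, it follows that $\hat y=O_P(n^{-1/2})=o_P(r)$, uniformly over minimizers.

*Every minimizer selects the apex.* On $\mathcal E$ we have $M\ge1$, so (9) gives $\pi_i>0$ for some $i$. For that $i$,
$$
2\hat t-t_i\ge h_B(2\hat y-y_i)\ge h_B(-y_i)-2h_B(-\hat y).
$$
Because $c_i\notin E_1$, this implies $\hat t\ge r/2-h_B(-\hat y)$. On $\mathcal E$, outside an event of vanishing probability, every minimizer thus has $\hat t>h_B(\hat y)$. Its unique decision is the apex, with regret $r$.

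*Proper faces.* Now let the pyramid be a proper face $F$ of $K$. Choose coordinates in which $F\subset\mathbb R^{j+1}\times\{0\}$ has the form above, and let $q_0$ expose $F$. Use the preceding law in the first $j+1$ coordinates and independent standard Gaussians in the others, and add $Rq_0$ to the mean. The width $\omega$ is bounded independently of $R$ and $n$.

Choose $R$ so large that every vertex outside $F$ has regret at least $r$, and that all $v(c_i)$ lie in $F$ with probability at least $1-1/n$. On this event, the optimality condition $\sum_iv_i=\sum_iv(c_i)$ forces every $v_i$ into $F$, since $F$ is a face. The first $j+1$ coordinates of any minimizer therefore minimize the empirical risk for $F$.

With probability bounded away from zero, every vertex that is optimal for a minimizer is then either the apex of $F$ or lies outside $F$. In both cases its regret is at least $r$. Regret is affine in the decision, so the same bound holds for every optimal decision. ∎
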